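**Note**

Claude

*Autonomous unpublished manuscript*

# Augmenting connected graphs over symmetric parity families by switching edges

## Abstract

We give a short, self-contained proof of Szigeti's min–max theorem on the edge-connectivity augmentation of a connected graph over a symmetric parity family. The ends of the new edges are paired arbitrarily, and the pairing is then repaired two edges at a time. Neither splitting-off theorems nor cut equivalent trees are used.

*Keywords:* Parity families; Edge-connectivity augmentation; $T$-cuts; Edge switching

## 1. Introduction

The parity families of Goemans and Ramakrishnan [5] give a common framework for ordinary cuts and $T$-cuts. For a connected graph and a symmetric parity family $\mathcal F$, Szigeti [8, Theorem 5] determined how many new edges are needed to make every $\mathcal F$-cut contain at least $k$ edges. The aim of this note is to give a simpler proof of that result (Theorem 2 below).

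The proof in [8] has three ingredients. A theorem of Frank [3] provides the degrees of the new edges. Cut equivalent trees for symmetric submodular functions [5] translate the condition on $\mathcal F$-cuts into local edge-connectivities. Mader's splitting-off theorem [7] then produces the edges. Other proofs of Mader's theorem are known [1,4,6], and any of them can be used in this scheme. We keep Frank's step, whose brief proof is included, and replace the other two ingredients by one lemma on switching a pair of edges (Lemma 1). The proof relies on nothing beyond two elementary relations for the cut function.

Several of the ideas have earlier sources. Switching edges to improve connectivity while keeping the degrees goes back to Edmonds [2], and edge interchanges were used for global augmentation by Watanabe and Nakamura [9]. Working inside two disjoint minimal sets of largest deficiency is an idea that Bernáth and Király [1] applied to splitting off. Claim 1 is from [8], and Lemma 2 with its uncrossing proof is Frank's [3]. The contribution of this note is Lemma 1 and its proof, which we have not found in the literature.

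Sections 2 and 3 contain the notation and two easy claims. In Section 4 we prove the switching lemma and solve the problem with prescribed degrees. The min–max theorem is derived in Section 5.

## 2. Definitions

Graphs are finite and undirected, and may have parallel edges and loops. A loop adds two to the degree of its vertex and lies in no cut. Let $G=(V,E)$ be a graph and $X,Y\subseteq V$. We write $d_G(X)$ for the number of edges with exactly one end in $X$, and $d_G(X,Y)$ for the number of edges joining $X-Y$ to $Y-X$. Counting the contribution of each edge gives

$$d_G(X)+d_G(Y)=d_G(X\cap Y)+d_G(X\cup Y)+2d_G(X,Y), \tag{1}$$

$$d_G(X)+d_G(Y)\ge d_G(X-Y)+d_G(Y-X). \tag{2}$$

A *cut edge* is an edge that forms a cut by itself. A set $S$ *splits* $X$ if both $X\cap S$ and $X-S$ are nonempty. A *subpartition* of $V$ is a family of pairwise disjoint nonempty subsets of $V$. For $m:V\to\mathbb Z_{\ge0}$, put $m(X):=\sum_{v\in X}m(v)$.

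A family $\mathcal F\subseteq 2^V$ is a *symmetric parity family* if

- (i) neither $\emptyset$ nor $V$ is in $\mathcal F$;
- (ii) the complement of each member of $\mathcal F$ is in $\mathcal F$;
- (iii) whenever $A\cap B=\emptyset$ and $A\cup B\in\mathcal F$, at least one of $A,B$ is in $\mathcal F$.

Throughout, $\mathcal F$ is such a family and $k$ is a positive integer. We assume $\mathcal F\neq\emptyset$, since otherwise the augmentation problem is void.

The cuts defined by the members of $\mathcal F$ are the *$\mathcal F$-cuts*. For a graph $H$ on $V$, let $\lambda(H):=\min\{d_H(X):X\in\mathcal F\}$. A set $X\in\mathcal F$ is *tight* in $H$ if $d_H(X)=\lambda(H)$. It is *minimal tight* if, in addition, none of its proper subsets is tight.

## 3. Preliminaries

We first recall that two members of $\mathcal F$ can be uncrossed.

**Claim 1** (Szigeti [8]). *If $X,Y\in\mathcal F$, then $\mathcal F$ contains both $X\cap Y$ and $X\cup Y$, or both $X-Y$ and $Y-X$.*

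**Proof.** Arrange the disjoint sets $X\cap Y$, $X-Y$, $V-(X\cup Y)$, $Y-X$ in this cyclic order. The unions of consecutive sets are $X$, $V-Y$, $V-X$ and $Y$, all in $\mathcal F$. So if the first or the third set is not in $\mathcal F$, then the second and the fourth are, by (iii). Otherwise $X\cap Y,X\cup Y\in\mathcal F$, by (ii). □

Next we show that a member of $\mathcal F$ pays one extra edge for splitting a minimal tight set, and two for splitting two disjoint ones.

**Claim 2.** *Let $X$ and $Y$ be disjoint minimal tight sets of a graph $H$, and let $S\in\mathcal F$. If $S$ splits $X$ or $Y$, then $d_H(S)\ge\lambda(H)+1$. If $S$ splits both, then $d_H(S)\ge\lambda(H)+2$.*

**Proof.** By symmetry, suppose that $S$ splits $Y$. Every proper subset $A$ of $Y$ that belongs to $\mathcal F$ has $d_H(A)>d_H(Y)$. Apply Claim 1 to $S$ and $Y$. If $S\cap Y,S\cup Y\in\mathcal F$, then (1) gives $d_H(S\cup Y)<d_H(S)$. If $Y-S,S-Y\in\mathcal F$, then (2) gives $d_H(S-Y)<d_H(S)$.

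In both cases we have a set $S'\in\mathcal F$ with $d_H(S)>d_H(S')\ge\lambda(H)$, which proves the first statement. Moreover, $S'\cap X=S\cap X$. So if $S$ also splits $X$, then the first statement applies to $S'$, and the second follows. □

## 4. Switching

To *switch* two edges $xx'$ and $yy'$ is to replace them either by $xy,x'y'$ or by $xy',x'y$. Both switches preserve all degrees.

**Lemma 1.** *Let $X$ and $Y$ be disjoint minimal tight sets of a graph $H$. Let $xx'$ and $yy'$ be edges of $H$, neither a cut edge, with $x,x'\in X$ and $y,y'\in Y$. Then one of the two switches of these edges yields a graph $H^*$ with*

$$d_{H^*}(S)\ge\min\{d_H(S),\lambda(H)+1\}\quad\text{for all }S\in\mathcal F. \tag{3}$$

**Proof.** Write $d:=d_H$ and $\lambda:=\lambda(H)$, and suppose that both switches violate (3).

The closed walk $x,x',y',y,x$ crosses every cut an even number of times. Hence the switch to $xy,x'y'$ decreases a cut only if the cut contains both old edges and neither new edge, and then the decrease is two. The same holds for the other switch. Taking complements if necessary, we obtain sets $Z,W\in\mathcal F$ with $d(Z),d(W)\le\lambda+2$ such that

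$$x,y\in Z,\quad x',y'\notin Z,\qquad\qquad x,y'\in W,\quad x',y\notin W.$$

Let $P:=Z\cap W$ and $Q:=V-(Z\cup W)$. Then

$$x\in P,\qquad x'\in Q,\qquad y\in Z-W,\qquad y'\in W-Z.$$

By Claim 1 and (ii), either $P,Q\in\mathcal F$ or $Z-W,W-Z\in\mathcal F$. We may assume the former: otherwise exchange the roles of $(X,x,x')$ and $(Y,y,y')$ and replace $W$ by $V-W$.

Both $P$ and $Q$ split $X$, and the edge $yy'$ is counted in $d(Z,W)$. Since $d(Z\cup W)=d(Q)$, (1) and Claim 2 give

$$2\lambda+4\ \ge\ d(Z)+d(W)\ =\ d(P)+d(Q)+2d(Z,W)\ \ge\ (\lambda+1)+(\lambda+1)+2.$$

Thus $d(P)=d(Q)=\lambda+1$ and $d(Z,W)=1$. By Claim 2 again, neither $P$ nor $Q$ splits $Y$. As they do not contain $y$, both are disjoint from $Y$.

Consequently $Y$ is partitioned into its intersections with $Z-W$ and $W-Z$. These two parts are nonempty, and $yy'$ is the only edge between them. By (iii), one part, say $Y_1$, is in $\mathcal F$, so $d(Y_1)\ge\lambda+1$ by the minimality of $Y$. The other part $Y_2$ has $d(Y_2)\ge2$, because $yy'$ is not a cut edge. Therefore

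$$\lambda=d(Y)=d(Y_1)+d(Y_2)-2\ge\lambda+1,$$

a contradiction. □

The lemma settles the augmentation problem when the degrees of the new edges are prescribed.

**Theorem 1.** *Let $G=(V,E)$ be a connected graph, and let $m:V\to\mathbb Z_{\ge0}$ be such that $m(V)$ is even and*

$$d_G(X)+m(X)\ge k\quad\text{for all }X\in\mathcal F. \tag{4}$$

*Then there is a set $M$ of new edges, loops allowed, that has degree $m(v)$ at each $v\in V$ and satisfies $\lambda(G+M)\ge k$.*

**Proof.** Edge sets with these degrees exist: take $m(v)$ copies of each vertex $v$ and pair the copies arbitrarily. Among them choose $M$ so that $H:=G+M$ has $\lambda(H)$ as large as possible and, subject to this, has as few tight sets as possible. Suppose that $\lambda(H)<k$.

Let $X$ be a minimal tight set of $H$. The set $V-X$ is also tight, so it contains a minimal tight set $Y$. By (4), the number of edges of $M$ leaving $X$ is
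$$\lambda(H)-d_G(X)<k-d_G(X)\le m(X).$$
Hence some edge $xx'\in M$ has both ends in $X$. Likewise, some edge $yy'\in M$ has both ends in $Y$. Since $G$ is connected, neither is a cut edge of $H$.

Let $H^*=G+M^*$ be the graph given by Lemma 1. The set $M^*$ has the same degrees as $M$. By (3), $\lambda(H^*)\ge\lambda(H)$, and equality holds by the choice of $M$. Then (3) shows that every tight set of $H^*$ is tight in $H$. But $d_{H^*}(X)=\lambda(H)+2$, so $H^*$ has fewer tight sets than $H$, contrary to the choice of $M$. □

## 5. Augmentation

It remains to choose the degrees. Let $\gamma$ be a nonnegative integer, and consider the condition

$$\sum_{X\in\mathcal X}\bigl(k-d_G(X)\bigr)\le2\gamma\quad\text{for every subpartition }\mathcal X\subseteq\mathcal F\text{ of }V. \tag{5}$$

**Lemma 2** (Frank [3]). *If a graph $G=(V,E)$ satisfies (5), then some $m:V\to\mathbb Z_{\ge0}$ with $m(V)=2\gamma$ satisfies (4).*

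**Proof.** The constant function $k$ satisfies (4). Choose $m:V\to\mathbb Z_{\ge0}$ satisfying (4) with $m(V)$ minimum. It is enough to show that $m(V)\le2\gamma$, since increasing $m$ preserves (4).

Put $h(X):=d_G(X)+m(X)$, and call $X\in\mathcal F$ *critical* if $h(X)=k$. By the minimality of $m$, every vertex $v$ with $m(v)>0$ lies in a critical set. Choose a family $\mathcal X$ of critical sets covering these vertices with $\sum_{X\in\mathcal X}|X|$ minimum.

Suppose that two distinct sets $X,Y\in\mathcal X$ intersect, and apply Claim 1.

- If $X\cap Y,X\cup Y\in\mathcal F$, then $2k\ge h(X\cap Y)+h(X\cup Y)$ by (1). By (4), $X\cup Y$ is critical, and it can replace $X$ and $Y$.
- If $X-Y,Y-X\in\mathcal F$, then $2k\ge h(X-Y)+h(Y-X)+2m(X\cap Y)$ by (2). By (4), both differences are critical and $m(X\cap Y)=0$, so they can replace $X$ and $Y$.

Either replacement contradicts the choice of $\mathcal X$. Hence $\mathcal X$ is a subpartition, and (5) gives
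$$m(V)=\sum_{X\in\mathcal X}m(X)=\sum_{X\in\mathcal X}\bigl(k-d_G(X)\bigr)\le2\gamma. \qquad\square$$

We can now prove the main theorem.

**Theorem 2** (Szigeti [8]). *Let $G=(V,E)$ be a connected graph, $\mathcal F$ a symmetric parity family on $V$, and $k\ge1$, $\gamma\ge0$ integers. There is a set of at most $\gamma$ new edges whose addition gives every $\mathcal F$-cut at least $k$ edges if and only if (5) holds.*

**Proof.** Suppose that such a set exists, and let $\mathcal X\subseteq\mathcal F$ be a subpartition. At least $k-d_G(X)$ new edges leave each $X\in\mathcal X$, and an edge leaves at most two members of $\mathcal X$. This gives (5).

Conversely, suppose that (5) holds. Lemma 2 provides a function $m$ with $m(V)=2\gamma$ satisfying (4). Theorem 1 then provides a set $M$ of $\gamma$ edges with $\lambda(G+M)\ge k$. Any loops in $M$ may be discarded. □

For connected graphs, the choice $\mathcal F=2^V-\{\emptyset,V\}$ gives the theorem of Watanabe and Nakamura [9]. The sets that meet a given even set $T\subseteq V$ in an odd number of vertices give the minimum $T$-cut augmentation theorem [8, Theorem 6].
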